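# Combinatorial Arm Identification with Heterogeneous Noise: The Worst-case Complexity of Every Feasible Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of finding a best feasible set of arms when the arm values are observed through noise and some arms are more expensive to measure than others. The feasible sets form an arbitrary family $\mathcal Z$. A reading of arm $i$ has price $c_i$, is accurate with probability at least $3/4$, and is otherwise arbitrary. We show that for every family and every price vector, the worst-case cost of identification with confidence $1-\delta$ is

$$\Theta\left(\max_{q\in \operatorname{conv}(\mathcal Z)}\ \sum_{i=1}^n c_i\ln\frac{4q_i(1-q_i)}{\delta\, p_i}\right),\qquad p_i=\frac{c_i}{\sum_j c_j}. \tag{1}$$

This covers paths, matchings, cuts and tours in any graph. With $c_i=\sigma_i^2/\epsilon^2$, the same expression is the sample complexity of $\epsilon$-approximate identification with $\sigma_i^2$-sub-Gaussian rewards whenever the family admits exchanges of bounded size. Examples are the matchings of any graph and the intersection of a bounded number of matroids. For Gaussian rewards the variances need not be known. The upper bound comes from a lazy verification algorithm that uses a linear optimization oracle. The lower bound for arbitrary families comes from a log-concave prior built from the optimal value function.

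## 1 Introduction

In a pure exploration problem, an agent measures $n$ arms in order to make one decision. It can always estimate every arm accurately enough for a union bound, at the expense of a factor $\ln n$. A basic question is how much of this factor is necessary. None of it is needed to select one approximately best arm (Even-Dar et al., 2002; Mannor and Tsitsiklis, 2004). To select $m\le n/2$ arms, the right factor is $\ln m$ (Kalyanakrishnan and Stone, 2010; Kalyanakrishnan et al., 2012).

Zhou and Tian (2022) showed that the answer also depends on the noise profile. They determined the worst-case sample complexity of approximate top-$m$ identification for every vector of reward variances. As the variances spread out, $\ln m$ gives way to an entropy of the variances of a reduced set of arms.

The logarithmic factor therefore depends jointly on the decision and on the noise, and one would like a law that describes this dependence for all selection problems. An operator may need a route, an assignment or a cut, with links that differ widely in how hard they are to measure. Chen, Gupta and Li (2016), who treated matroid bases under homogeneous noise, named paths, matchings and matroid intersection as the next cases to understand. The existing methods do not reach them. The optimal algorithms discard a constant fraction of the arms in each round, and the matching lower bounds use the freedom to swap any two arms.

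We prove such a law, in three parts.

1. **Every family.** Suppose that a constant-confidence reading of arm $i$ can be bought at price $c_i$. Then (1) is the worst-case cost for every family of feasible sets, up to absolute constants. The formula is a concave maximization over the solution polytope.
2. **Heterogeneous variances.** For sub-Gaussian rewards, (1) with $c_i=\sigma_i^2/\epsilon^2$ is an upper bound for every family. It is tight when the family admits exchanges of bounded size. This determines the sample complexity of matchings and of matroid intersection for every variance profile. Some restriction on the family is necessary here, because light-tailed errors average out over long exchanges.
3. **Unknown variances.** For Gaussian rewards, the same upper bound holds without knowledge of the variances.

The main difficulty is the lower bound in the first part, since an arbitrary family offers no structure from which to assemble hard instances. We draw the arm values from a density essentially proportional to $\exp(\langle q,\theta\rangle-h(\theta))$, where $h$ is the optimal value function. If we condition on arm $i$ being in the optimal set and then lower its value by an exponential amount, we recover the original distribution. An agent that has missed the true value of a decisive arm thus sees an ordinary instance.

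## 2 Related Works

Combinatorial pure exploration was introduced by Chen et al. (2014). Gap-dependent guarantees for general families were sharpened by Chen et al. (2017), Cao and Krishnamurthy (2019) and Katz-Samuels et al. (2020). These guarantees carry logarithmic terms of the size studied here. For matroids of rank $k$, Chen, Gupta and Li (2016) obtained the bound $O(n\epsilon^{-2}\ln(k/\delta))$, which is tight for top-$k$ selection. For a single best arm, the instance-wise logarithmic factor was recently shown to be the gap entropy (Aronow et al., 2026; Yao et al., 2026). Our results are worst-case over the arm values, but specific to each family and noise profile.

Heterogeneous variances were treated by Zhou and Tian (2022) for top-$m$ identification. For a single $\epsilon$-best arm with unknown variances and rewards in $[0,1]$, Lu et al. (2021) use $O\big(\sum_i(\sigma_i^2/\epsilon^2+1/\epsilon)(\ln\frac1\delta+\ln\ln\frac1\epsilon)\big)$ samples with high probability. Our bound on the expected number of samples has no doubly logarithmic term and applies to every family.

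Our reading model is a real-valued version of the noisy query model of Feige et al. (1994), and it is closely related to contaminated bandits (Altschuler et al., 2019). Kenyon and King (1994) evaluated $k$-DNF formulas with $O(n\ln(k/\delta))$ noisy queries. Gu, Li and Xu (2025, 2026) proved tight bounds for connectivity and threshold functions, and a general lower bound in terms of total influence. Those works concern bits under a known noise law, so their lower bounds and ours are not directly comparable.

Several ingredients below have precedents.

- The duality in Lemma 4.4 is the entropy splitting of Csiszár et al. (1990).
- Checking a candidate more carefully than its competitors appears in Kenyon and King (1994) and Simchowitz et al. (2017). Evaluating only the current optimistic solution is the principle of lazy shortest path search (Dellin and Srinivasa, 2016).
- Zhou and Tian (2022) sum two-point inequalities over the arms of an optimal set. Hiding one decisive error among many others goes back to Feige et al. (1994).
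- Integration by parts for a density $e^{-\psi}$ with $\psi$ convex is classical; see Cordero-Erausquin and Klartag (2015).

## 3 Preliminary

**System model:** Arm $i\in[n]$ has an unknown value $\mu_i\in\mathbb R$. A known family $\mathcal Z\subseteq 2^{[n]}$ lists the feasible sets. We assume that each arm belongs to some but not all members of $\mathcal Z$, since other arms are irrelevant. For a vector $v$, write $v(Z)=\sum_{i\in Z}v_i$. Each pull of arm $i$ returns an independent draw from an unknown distribution $\nu_i$. We consider two models.

- **(R) Unreliable readings.** A pull of arm $i$ has a known price $c_i>0$, and $\nu_i([\mu_i-\epsilon,\mu_i+\epsilon])\ge 3/4$. Here $\epsilon\ge0$.
- **(G) Heterogeneous variances.** Every pull has price one, and $\nu_i$ is $\sigma_i^2$-sub-Gaussian with mean $\mu_i$ and known $\sigma_i$. We take $0<\epsilon\le\min_i\sigma_i$, so that rounding sample sizes is harmless.

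By Chebyshev's inequality, the average of $\lceil4\sigma_i^2/\epsilon^2\rceil$ pulls in (G) is a reading in the sense of (R).

**$(\epsilon,\delta)$ identification:** A set $Z\in\mathcal Z$ is *$\epsilon$-optimal* if

$$\mu(Z')-\mu(Z)\le\epsilon\,|Z\triangle Z'|\qquad\text{for all }Z'\in\mathcal Z .$$

Equivalently, $Z$ is exactly optimal for some $\mu'$ with $\|\mu'-\mu\|_\infty\le\epsilon$. For $\epsilon=0$ this is exact optimization. For matroid bases it is the criterion of Chen, Gupta and Li (2016) with tolerance $2\epsilon$. For $m$-subsets it implies that of Zhou and Tian (2022) with tolerance $2\epsilon$.

**Algorithm class:** An algorithm pulls arms adaptively, may randomize, stops almost surely and returns a set $R\in\mathcal Z$. It is *valid* if on every instance $R$ is $\epsilon$-optimal with probability at least $1-\delta$. The number of pulls of arm $i$ is $N_i$.

**Worst-case sample complexity:** Let $\mathrm{SC_R}$ and $\mathrm{SC_G}$ be the infimum over valid algorithms of the supremum over instances of the expected total price, in the two models. All hidden constants are absolute, and $\ln_+=\max(\ln,0)$.

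**Measure of heterogeneity:** For a positive vector $c$, let $C=\sum_ic_i$ and $p_i=c_i/C$. Let $P$ be the convex hull of the indicator vectors of the members of $\mathcal Z$. Define

$$\mathrm{Ent}_{\mathcal Z}(c)=\max_{q\in P}\sum_ip_i\ln\frac{4q_i(1-q_i)}{p_i},\qquad \Psi(c,\delta)=C\left(\ln\frac1\delta+\mathrm{Ent}_{\mathcal Z}(c)\right).$$

Thus $\Psi$ is the expression in (1). The quantity $\mathrm{Ent}_{\mathcal Z}(c)$ is at most the Shannon entropy $\mathrm{Ent}(c)$ of $p$, with equality when all sets are feasible.

**Exchange radius:** Let $\kappa$ be the least integer with the following property. For all $Z,Z'\in\mathcal Z$ and $i\in Z\triangle Z'$, there is $Z''\in\mathcal Z$ with

$$i\in Z\triangle Z''\subseteq Z\triangle Z',\qquad |Z\triangle Z''|\le\kappa .$$

This extends the symmetric exchange axiom of Bouchet (1987) and the extendible systems of Mestre (2006). Matroid bases have $\kappa=2$. Matchings have $\kappa\le3$, since inserting an edge displaces at most two others. The common independent sets of $k$ matroids have $\kappa\le k+1$, since inserting $i\in Z'$ creates at most one circuit in each matroid, and each such circuit meets $Z\setminus Z'$.

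## 4 Main Result: Worst-case Sample Complexity

Throughout, $0<\delta\le0.1$.

**Theorem 4.1.** *For every family $\mathcal Z$, every price vector $c$ and every $\epsilon\ge0$,*

$$\mathrm{SC_R}=\Theta\big(\Psi(c,\delta)\big).$$

**Theorem 4.2.** *For every family $\mathcal Z$ with exchange radius $\kappa$ and every variance vector, with $c_i=\sigma_i^2/\epsilon^2$,*

$$\Omega\left(\frac{\Psi(c,\delta)}{\kappa^2\ln(e\kappa)}\right)\le \mathrm{SC_G}\le O\big(\Psi(c,\delta)\big).$$

**Theorem 4.3.** *For each of the following two classes there is a valid algorithm that is given only $(\epsilon,\delta,\mathcal Z)$ and makes $O(\Psi(c,\delta))$ pulls in expectation. Here $\sigma_i^2$ is the true variance of arm $i$.*

1. *Gaussian rewards, with $\epsilon>0$ and $c_i=\sigma_i^2/\epsilon^2+1$.*
2. *Rewards in $[0,1]$, with $0<\epsilon\le1$ and $c_i=\sigma_i^2/\epsilon^2+1/\epsilon$.*

The factor $\kappa^2$ in Theorem 4.2 cannot be removed. For $\mathcal Z=\{\emptyset,[n]\}$ we have $\kappa=n$, and it suffices to estimate $\mu_1$ within $n\epsilon/2$ and the other values within $\epsilon/2$. As $\sigma_1\to\infty$ this takes $O(\Psi/\kappa^2)$ pulls.

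For the proofs, fix $Z_0\in\mathcal Z$, replace each $Z$ by $Z\triangle Z_0$, and negate the values and rewards of the arms in $Z_0$. This preserves $\epsilon$-optimality, $\kappa$ and $\mathrm{Ent}_{\mathcal Z}$. *From now on we assume $\emptyset\in\mathcal Z$.* Call a positive vector $w$ *admissible* if $w(Z)\le1$ for every $Z\in\mathcal Z$. In particular $w_i\le1$. Define

$$H(c)=\min_{w\text{ admissible}}\ \sum_ip_i\ln\frac1{w_i}. \tag{2}$$

**Lemma 4.4.** *The minimizer $w$ in (2) is unique, and the vector $x_i=p_i/w_i$ lies in $P$. Moreover,*

$$H(c)=\max_{x'\in P}\sum_ip_i\ln\frac{x_i'}{p_i},\qquad 0\le H(c)\le\mathrm{Ent}_{\mathcal Z}(c)\le H(c)+\ln4 .$$

Hence $\Psi(c,\delta)=\Theta\big(\min_w\sum_ic_i\ln\frac1{\delta w_i}\big)$. In particular, changing each $c_i$ by a bounded factor changes $\Psi$ by a bounded factor. The lemma also explains Theorem 4.1. If arm $i$ is allowed the error probability $\delta w_i$, these allowances need to sum to at most $\delta$ only within each feasible set, and no algorithm can do substantially better.

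The following special cases are computed in Appendix A.

- **Top-$m$ selection.** If $m\le n/2$ and $c_1\ge\dots\ge c_n$, then $\Psi=\Theta\big(\sum_ic_i\ln\frac{\min(i,m)}\delta\big)$. This has the same order as the three-term expression of Zhou and Tian (2022).
- **Matchings in any graph.** Let $c(u)$ be the total price of the edges at vertex $u$. In both models the complexity is
$$\Theta\left(\sum_{e=uv}c_e\ln\frac{2C}{\delta\,(c(u)+c(v))}\right).$$
- **Symmetric families.** Suppose that prices equal one, all feasible sets have size $s\le n/2$, and the symmetries of the family act transitively on the arms. Then $\mathrm{SC_R}=\Theta(n\ln(s/\delta))$. In the complete graph on $v\ge5$ vertices, an optimal tour costs $\Theta(v^2\ln(v/\delta))$, and a heaviest $k$-clique with $2\le k\le v/2$ costs $\Theta(v^2\ln(k/\delta))$.
- **Parallel routes.** With unit prices, choosing among two or more disjoint paths of lengths $l_j$ has $\mathrm{SC_R}=\Theta\big(\sum_jl_j\ln(l_j/\delta)\big)$.

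## 5 Algorithms

### 5.1 Adapting Existing Algorithms

The weighted naive elimination of Zhou and Tian (2022) extends to every family. One estimates arm $i$ with error probability $\delta p_i$ and optimizes the estimates. The price is $O(C(\ln\frac1\delta+\mathrm{Ent}(c)))$, which can exceed $\Psi$ by a factor of order $\ln n$. Median elimination avoids this loss for top-$m$ selection, but in a general family an arm with a low value may be indispensable.

Using the larger error probabilities $\delta w_i$ in naive elimination fails as well. Any fixed feasible set is then estimated correctly, but the optimizer is drawn to sets with overestimated arms. We therefore verify the current optimizer and correct estimates downward. The verification must be scheduled so that little is spent on candidates that are later abandoned.

### 5.2 The Optimal Lazy Verification Algorithm

We use a setting that covers all three theorems. A pull of arm $i$ has a known price $b_i$. A subroutine turns pulls of arm $i$ into independent, identically distributed readings, each within $\epsilon$ of $\mu_i$ with probability at least $3/4$. The price of a reading may be random, with second moment at most $c_i^2$. In model (R), a reading is one pull and $b_i=c_i$.

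The algorithm takes an admissible $w$ and a positive probability vector $\hat p$. Put

$$L_i=\left\lceil2\ln\frac4{\delta w_i}\right\rceil,\qquad K_i=\min\left\{k\ge0:\ 2^kL_i\ge\ln\frac4{\delta\hat p_i}\right\},\qquad \phi_k=\frac34-\frac3{2^{k+3}} .$$

Each arm has its own sequence of stages $k=0,\dots,K_i$, which can be paused after any pull. Stage $k$ takes $t_{i,k}=32\cdot8^kL_i$ fresh readings and computes their $\lceil\phi_kt_{i,k}\rceil$-th smallest value $Q_{i,k}$. The *estimate* $u_i$ is the minimum of $Q_{i,k}$ over the completed stages. The arm is *finished* when stage $K_i$ is complete. The quantile levels $\phi_k$ increase, so an estimate is rarely lowered.

> **Algorithm 1: LazyVerify$(\delta,\mathcal Z,w,\hat p)$**
>
> 1. Complete stage $0$ of every arm. Choose $Z\in\mathcal Z$ maximizing $u(Z)$.
> 2. While $Z$ contains an unfinished arm:
>    - Choose an unfinished $i\in Z$ with probability proportional to $w_i/b_i$, and pull it once.
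>    - If this lowers $u_i$, choose $Z\in\mathcal Z$ maximizing $u(Z)$ again.
> 3. Return $Z$.

For the analysis, draw all rewards in advance and define the following quantities, each of which depends only on the rewards of arm $i$.

- $V_i=\min_{k\le K_i}Q_{i,k}$ is the estimate that the arm would have if it were finished.
- $S_i$ is the price needed after stage $0$ for $u_i$ to reach $V_i$.
- $G_i$ is the total price of stages $1,\dots,K_i$.

**Lemma 5.1.** *Let $\lambda_i=\ln_+(w_i/p_i)$ and $d_i=\ln_+(p_i/\hat p_i)$. Then*

1. $\mathbb P(V_i<\mu_i-\epsilon)\le\delta w_i/4$ *and* $\mathbb P(V_i>\mu_i+\epsilon)\le\delta\hat p_i/2$;
2. $\mathbb E S_i=O(c_iL_iw_i)$;
3. $(\mathbb EG_i^2)^{1/2}=O\big(c_i(L_i+d_i^3+\lambda_i^3)\big)$.

**Theorem 5.2.** *LazyVerify is valid, and its expected price is*

$$O\left(\sum_ic_i\left(\ln\frac1{\delta w_i}+\ln_+^3\frac{p_i}{\hat p_i}\right)\right).$$

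*Proof.* **Accuracy analysis.** Let $B_i=\{V_i<\mu_i-\epsilon\}$. Outside $B_i$ put $\tilde V_i=V_i$. On $B_i$ let $\tilde V_i$ be a fresh draw from the law of $V_i$ given $B_i^c$. The law of $\tilde V_i$ is the same whether or not $B_i$ occurs, and the arms are independent. Hence the vector $\tilde V$ is independent of the indicators $(\mathbf 1_{B_i})_i$. Also $\tilde V_i\ge\max(V_i,\mu_i-\epsilon)$.

By Lemma 5.1, $\mathbb P(\tilde V_i>\mu_i+\epsilon)\le\frac43\cdot\frac{\delta\hat p_i}2$. So $\|\tilde V-\mu\|_\infty\le\epsilon$ except with probability $2\delta/3$.

Let $Z^*$ maximize $\tilde V$ over $\mathcal Z$, with a fixed rule for ties. By independence, the probability that $B_i$ occurs for some $i\in Z^*$ is at most $\frac\delta4\mathbb E\,w(Z^*)\le\frac\delta4$.

Suppose that neither exception occurs. The output $R$ maximizes $u$, all its arms are finished, and $u\ge V$ at all times. Therefore

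$$\tilde V(R)\ge V(R)=u(R)\ge u(Z^*)\ge V(Z^*)=\tilde V(Z^*).$$

Thus $R$ is optimal for $\tilde V$, and so it is $\epsilon$-optimal.

**Price analysis.** Step 1 has expected price $O(\sum_ic_iL_i)$. Now condition on all rewards, so that the number of iterations is bounded. Call an iteration *unsettled* if $Z$ contains an arm with $u_i>V_i$. Let $\Phi=\sum_iS_i'/w_i$, where $S_i'$ is the part of $S_i$ not yet paid.

In an unsettled iteration, let $A$ be the set of unfinished arms of $Z$, and let $\Gamma=\sum_{i\in A}w_i/b_i$. The expected price of the iteration is $w(A)/\Gamma\le1/\Gamma$. An arm $i\in A$ with $u_i>V_i$ is pulled with probability $w_i/(b_i\Gamma)$, and this lowers $\Phi$ by $b_i/w_i$. So the expected decrease of $\Phi$ is at least $1/\Gamma$. Since $\Phi\ge0$, the total expected price of the unsettled iterations is at most

$$\sum_i\mathbb ES_i/w_i=O\Big(\sum_ic_iL_i\Big).$$

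From the first iteration that is not unsettled, no estimate changes, and the remaining price is at most $\sum_{i\in R}G_i$. The arms with $\lambda_i^3\le L_i+d_i^3$ contribute $O(\sum_ic_i(L_i+d_i^3))$ in expectation. For every other arm we have $\lambda_i>0$, and we use

$$G_i\le Cw_i+\frac{G_i^2}{Cw_i},\qquad \frac{\mathbb EG_i^2}{Cw_i}=O\big(c_i\lambda_i^6e^{-\lambda_i}\big)=O(c_i).$$

As $w(R)\le1$, these arms contribute $O(C)$. ∎

Taking $\hat p=p$ and the minimizer of (2) proves the upper bounds in Theorems 4.1 and 4.2.

*Remark.* LazyVerify accesses $\mathcal Z$ only through linear optimization. One such call also separates over the admissible vectors, so (2) can be approximated by the ellipsoid method. An additive constant error in (2) does not affect these two upper bounds.

### 5.3 Unknown Variances

The validity of LazyVerify does not depend on how $w$ and $\hat p$ are chosen. Its schedule uses only $w$ and the prices of single pulls. It remains to show that rough variance estimates give good weights. Write $w(c)$ for the minimizer of (2).

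**Lemma 5.3.** *Let $\hat c_1,\dots,\hat c_n$ be independent positive random variables with*

$$\mathbb E\hat c_i=c_i,\qquad \mathbb E(\hat c_i/c_i)^2=O(1),\qquad \mathbb E\ln_+^3(c_i/\hat c_i)=O(1). \tag{3}$$

*Then LazyVerify, run on fresh rewards with $w=w(\hat c)$ and $\hat p_i=\hat c_i/\sum_j\hat c_j$, has expected price $O(\Psi(c,\delta))$.*

No union bound over the variance estimates is involved. For Gaussian rewards, two pulls per arm suffice for (3). Appendix B proves the lemma and deduces Theorem 4.3.

## 6 The Lower Bound

Fix a valid algorithm. Let $w$, $x$ and $H=H(c)$ be as in Lemma 4.4. The confidence term follows from a two-point argument.

**Lemma 6.1.** $\mathrm{SC_R}=\Omega(C\ln\frac1\delta)$. *With $c_i=\sigma_i^2/\epsilon^2$, also* $\mathrm{SC_G}=\Omega(\kappa^{-2}C\ln\frac1\delta)$.

The main task is the entropy term.

**Theorem 6.2.** *For every family, if $H\ge16$ then $\mathrm{SC_R}\ge CH/60$.*

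Together with Lemmas 4.4 and 6.1, this gives the lower bound in Theorem 4.1.

### 6.1 A Prior from the Dual Solution

Put $q=x/4$. Then $q\in P$, because $0\in P$, and $0<q_i\le1/4$. Let $h(\theta)=\max_{Z\in\mathcal Z}\theta(Z)$. The maximizer $Z(\theta)$ is unique for almost every $\theta$. For a small $\zeta>0$, draw $\theta\in\mathbb R^n$ from the density

$$\pi(\theta)\propto\exp\big(\langle q,\theta\rangle-h_\zeta(\theta)\big),\qquad h_\zeta(\theta)=(1-\zeta)h(\theta)+\zeta\sum_i\max(\theta_i,0). \tag{4}$$

The term with $\zeta$ makes the density integrable. Indeed $\langle q,\theta\rangle\le h(\theta)$, so the exponent is at most $-\zeta\sum_iq_i|\theta_i|$.

Independently, draw exponential variables $E_{i,1},E_{i,2},\dots$ of rate $q_i$ for each arm, and write $\omega=(\theta,(E_{i,k}))$. For a scale $\Lambda>0$, the instance $\omega$ has values $\mu=\Lambda\theta$, and a pull of arm $i$ returns

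$$\Lambda(\theta_i-E_{i,1}-\dots-E_{i,k})\quad\text{with probability }\tfrac34\,4^{-k},\qquad k=0,1,2,\dots$$

Each reading is exact with probability $3/4$, so this is an instance of (R) for every $\epsilon\ge0$. Call $\omega$ *separated* if $Z(\theta)$ is its only $\epsilon$-optimal set. We choose $\Lambda$ so large that $\omega$ is separated with probability at least $1-\zeta$.

Let $\omega^{i}$ be obtained by deleting the highest possible reading of arm $i$. That is, $\theta_i$ becomes $\theta_i-E_{i,1}$, and the sequence $(E_{i,k})_k$ is shifted by one. The other arms are unchanged, and

$$\nu_i^{\omega}=\tfrac34\,(\text{point mass at }\Lambda\theta_i)+\tfrac14\,\nu_i^{\omega^{i}}. \tag{5}$$

The next lemma is the key property of the prior.

**Lemma 6.3.** *For every arm $i$ and every measurable $F$ with values in $[0,1]$,*

$$\Big|\,\mathbb E\big[\mathbf 1\{i\in Z(\theta)\}\,F(\omega^{i})\big]-q_i\,\mathbb E F(\omega)\Big|\le\zeta .$$

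In words, suppose that $i$ is in the optimal set and the agent has never seen its true value. Up to the error $\zeta$, the agent's observations are then those of a fresh draw from the prior. Taking $F=1$ shows that $\mathbb P(i\in Z(\theta))\le q_i+\zeta$.

### 6.2 Counting the Missed Arms

Fix $A\subseteq[n]$ and integers $n_i\ge0$ for $i\in A$. Put $a_i=q_i4^{-n_i}$ and $M=\sum_{i\in A}a_i$. Up to $O(n\zeta)$, $M$ is the expected number of optimal arms $i\in A$ whose first $n_i$ readings all miss the true value. Unless the agent reads such an arm further, it is likely to leave the arm out. This gives the following inequality, in which probabilities are averaged over the prior.

**Lemma 6.4.** *As $\zeta\to0$,*

$$\sum_{i\in A}a_i\,\mathbb P(N_i>n_i)\ \ge\ \left(\tfrac34-2\delta\right)M-\sqrt{\delta M}-o(1).$$

*Proof of Theorem 6.2.* Let $\ell_i=\ln(1/w_i)$ and $A=\{i:\ell_i>0\}$. For $i\in A$ we have $w_i\ell_i\le\sqrt{w_i}<1$. Choose

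$$n_i=\left\lceil\log_4\frac1{w_i\ell_i}\right\rceil\ \ge\ \frac{\ell_i}{2\ln4}\ \ge\ \frac{\ell_i}3 .$$

Since $q_iw_i=p_i/4$, we have $p_i\ell_i/16\le a_i\le p_i\ell_i/4$. Hence $M\ge H/16\ge1$. As $\delta\le0.1$ and $0.55-\sqrt{0.1}>1/5$, Lemma 6.4 gives $\sum_{i\in A}a_i\mathbb P(N_i>n_i)\ge M/5$ for small $\zeta$. The expected price under the prior is therefore at least

$$C\sum_{i\in A}p_in_i\,\mathbb P(N_i>n_i)\ \ge\ \frac{4C}3\sum_{i\in A}a_i\,\mathbb P(N_i>n_i)\ \ge\ \frac{4CM}{15}\ \ge\ \frac{CH}{60}.$$

The worst-case expected price is at least this average. ∎

### 6.3 Gaussian Rewards

Gaussian noise cannot hide a large change of value, so model (G) needs a different prior. Let $c_i=\sigma_i^2/\epsilon^2$ and $\Delta=2\kappa\epsilon$. A *pattern* is a vector $s\in\{-1,0,1\}^n$. A set *fits* $s$ if it contains every arm with $s_i=1$ and no arm with $s_i=-1$. The pattern is *realizable* if some member of $\mathcal Z$ fits it.

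Draw the $s_i$ independently, each sign having probability $y_i/2$, where

$$y_i=\beta\,x_iw_i^{3/4}=\beta\,p_iw_i^{-1/4},\qquad \beta=\frac1{8\sqrt\kappa}.$$

Arm $i$ has the distribution $\mathcal N(\Delta s_i,\sigma_i^2)$. The exponent $3/4$ makes the pattern sparse enough to be realizable, while $\ln(y_i/p_i)$ retains a quarter of $\ln(1/w_i)$.

**Lemma 6.5.** *The pattern $s$ is realizable with probability at least $11/12$. If it is realizable, then every $\epsilon$-optimal set for $\mu=\Delta s$ fits $s$.*

A valid algorithm thus returns a set that fits $s$ with probability at least $0.8$. What remains is a problem about independent arms.

**Lemma 6.6.** *An algorithm whose output fits $s$ with probability at least $0.8$ satisfies*

$$\mathbb E\sum_iN_i\ \ge\ \frac{C}{140\,\kappa^2}\Big(H-4\ln(16\sqrt\kappa)-10\Big).$$

If $H\ge8\ln(16\sqrt\kappa)+20$, this bound is $\Omega(CH/\kappa^2)$. Otherwise $H=O(\ln(e\kappa))$, and Lemma 6.1 already gives $\Omega\big(CH/(\kappa^2\ln(e\kappa))\big)$. Combining either case with Lemmas 4.4 and 6.1 proves the lower bound in Theorem 4.2.

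## 7 Conclusion

We determined the worst-case cost of optimization from unreliable readings for every family of feasible sets and every price vector. At constant confidence, the overhead over reading each arm once is of order $1+\mathrm{Ent}_{\mathcal Z}(c)$. The same quantity determines the sample complexity under heterogeneous sub-Gaussian noise for families of bounded exchange radius, and for Gaussian rewards it can be attained without knowing the variances. For sub-Gaussian rewards and families with long exchanges, our upper bound holds but can be loose. We leave the exact order in that case open.

## A Proofs for Section 4

**Proof of Lemma 4.4.** Let $x$ maximize $\sum_ip_i\ln x_i$ over $P$. Every arm lies in a feasible set, so $x$ is positive. First-order optimality in the direction of $Z\in\mathcal Z$ gives $\sum_{i\in Z}p_i/x_i\le\sum_ip_i=1$. Hence $w_i=p_i/x_i$ is admissible. For any admissible $w'$, Jensen's inequality gives

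$$\sum_ip_i\ln\frac{w_i'}{w_i}\le\ln\sum_iw_i'x_i\le0 .$$

So $w$ minimizes (2), uniquely by strict convexity, and $H=\sum_ip_i\ln(x_i/p_i)$. We have $H\ge0$ because $w_i\le1$. The bound $4q_i(1-q_i)\le4q_i$ gives $\mathrm{Ent}_{\mathcal Z}\le H+\ln4$. The point $q=x/2\in P$ has $4q_i(1-q_i)\ge x_i$, which gives $\mathrm{Ent}_{\mathcal Z}\ge H$. ∎

**Calculation in the special cases.**

*Top-$m$ selection.* The sets $Z\triangle Z_0$ have size at most $2m$, so $w_i=\frac1{4m}+\frac1{4i^2}$ is admissible. Thus $H\le\ln4+2\sum_ip_i\ln\min(i,m)$.

Conversely, every $m$-set $Z$ is disjoint from some $m$-set $Z'$, and then $Z\subseteq(Z\triangle Z_0)\cup(Z'\triangle Z_0)$. So an admissible $w$ has $w(Z)\le2$, and its $j$-th largest entry is at most $2/\min(j,m)$. By rearrangement, $H\ge\sum_ip_i\ln\min(i,m)-\ln2$.

For the comparison with Zhou and Tian (2022), we use their sets $G^m$, $G^l$ and $G^r$. Their expression is $O(\Psi)$ by their lower bound and our upper bound. In the other direction, the weights $1/(4m)$ on $G^m$ and $c_i/(2c(G^r))$ on $G^l$ are admissible. They give

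$$CH\le c(G^m)\ln(4m)+c(G^r)\big(\ln2+\mathrm{Ent}(c_{G^r})\big).$$

For $m\ge2$, their inequality $\mathrm{Ent}(c_{G^r})\le8\ln m$ shows that this is at most a constant times their expression. For $m=1$ we have $H\le\ln4$.

*Matchings.* Write $p(u)=c(u)/C$. The weights $w_{uv}=(p(u)+p(v))/2$ are admissible. For the converse, give each edge $e$ an independent exponential clock of rate $p_e$. The edges that ring before all adjacent edges form a matching, which contains $e=uv$ with probability at least $p_e/(p(u)+p(v))$. By Lemma 4.4, $H$ is within $\ln2$ of $\sum_{e=uv}p_e\ln\frac1{p(u)+p(v)}$.

*Symmetric families.* Work with the original family. Averaging $q$ over the symmetries does not decrease the concave objective, and it yields $q_i=s/n$. Hence $\mathrm{Ent}_{\mathcal Z}=\ln(4s(1-s/n))$.

*Parallel routes.* For the original family of $k\ge2$ paths, a point of $P$ equals $f_j$ on path $j$, where $f$ is a probability vector. Gibbs' inequality gives $\mathrm{Ent}_{\mathcal Z}\le\sum_j\frac{l_j}n\ln(4l_j)$. The choice $f_j=\frac{l_j}{2n}+\frac1{2k}\le\frac34$ gives $\mathrm{Ent}_{\mathcal Z}\ge\sum_j\frac{l_j}n\ln(l_j/2)$.

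## B Proofs for Section 5

**Proof of Lemma 5.1.** We omit the index $i$. Let $\xi$ be the quantile function of a reading. Then $\xi(v)\in[\mu-\epsilon,\mu+\epsilon]$ for $v\in(1/4,3/4]$. After enlarging the probability space, write each reading as $\xi(U)$ with independent uniform variables $U$.

Call stage $k$ *good* if the $\lceil\phi_kt_k\rceil$-th smallest of its uniform variables lies in

$$I_k=\left(\tfrac34-2^{-k-1},\ \tfrac34-2^{-k-2}\right].$$

This interval has midpoint $\phi_k$ and half-length $2^{-k-3}$. By Hoeffding's inequality, stage $k$ is bad with probability at most $2\exp(-2t_k4^{-k-3})=2e^{-2^kL}$. The intervals $I_0,I_1,\dots$ lie in increasing order inside $(1/4,3/4)$. So a good stage has $|Q_k-\mu|\le\epsilon$, and two consecutive good stages have $Q_{k-1}\le Q_k$.

*Part 1.* If $V<\mu-\epsilon$, some stage is bad. This has probability at most $\sum_k2e^{-2^kL}\le4e^{-L}\le\delta w/4$. If $V>\mu+\epsilon$, stage $K$ is bad. This has probability at most $2e^{-2^KL}\le\delta\hat p/2$.

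*Part 2.* Stage $k\ge1$ can lower the estimate only if stage $k-1$ or stage $k$ is bad, which has probability at most $4e^{-2^{k-1}L}$. By Minkowski's inequality, the total price of stages $1,\dots,k$ has $L^2$ norm at most $64\cdot8^kLc$. The Cauchy–Schwarz inequality and $L\ge3$ give

$$\mathbb ES\le\sum_{k\ge1}128\cdot8^kLc\,e^{-2^{k-2}L}=O\big(cLe^{-L/2}\big)=O(cLw).$$

*Part 3.* If $K=0$, then $G=0$. Otherwise $2^{K-1}L<\ln\frac4{\delta\hat p}\le L+d+\lambda$. Hence

$$8^KL\le\frac{8(L+d+\lambda)^3}{L^2}\le72\,(L+d^3+\lambda^3).$$

The $L^2$ norm of $G$ is at most $64\cdot8^KLc$, which proves the claim. ∎

**Proof of Lemma 5.3.** We first show that the optimal weights are stable. Let $c$ and $c'$ be positive vectors that differ only in coordinate $i$, and put $r_j=w_j(c')/w_j(c)$. First-order optimality at the two minimizers gives

$$\sum_jc_j(r_j-1)\le0,\qquad\sum_jc_j'(1/r_j-1)\le0 .$$

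Add these inequalities. Each $j\ne i$ contributes $c_j(r_j+1/r_j-2)\ge0$. The contribution of $i$ is therefore nonpositive, which means $(r_i-1)(r_i-c_i'/c_i)\le0$. Thus

$$\big|\ln w_i(c')-\ln w_i(c)\big|\le\big|\ln(c_i'/c_i)\big|. \tag{6}$$

Let $\hat\ell_i=\ln(1/w_i(\hat c))$. Let $\ell_i^\circ$ be the same quantity with $\hat c_i$ replaced by $c_i$. Then $\ell_i^\circ$ is nonnegative and independent of $\hat c_i$. By (3), $\mathbb E|\ln(\hat c_i/c_i)|=O(1)$ and $\mathbb E[\hat c_i|\ln(\hat c_i/c_i)|]=O(c_i)$. Applying (6) twice gives

$$c_i\,\mathbb E\hat\ell_i\le c_i\,\mathbb E\ell_i^\circ+O(c_i)=\mathbb E[\hat c_i\ell_i^\circ]+O(c_i)\le\mathbb E[\hat c_i\hat\ell_i]+O(c_i).$$

By the optimality of $w(\hat c)$, we have $\sum_i\hat c_i\hat\ell_i\le\sum_i\hat c_i\ln(1/w_i(c))$, and the right side has expectation $CH(c)$. Hence $\sum_ic_i\mathbb E\hat\ell_i\le CH(c)+O(C)$.

Finally, with $\hat C=\sum_j\hat c_j$, we have $\ln_+(p_i/\hat p_i)\le\ln_+(c_i/\hat c_i)+\ln_+(\hat C/C)$. Both terms have bounded third moments, by (3) and $\mathbb E\hat C=C$. Now apply Theorem 5.2 conditionally on $\hat c$. ∎

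**Proof of Theorem 4.3.** For each class we need an estimate satisfying (3), obtained from $O(c_i)$ pulls, and a reading whose number of pulls has $L^2$ norm $O(c_i)$. Lemma 5.3 then applies, because multiplying all prices by a constant changes neither $p$ nor $w(c)$.

*Gaussian rewards.* From two pulls $X,X'$ form $v=(X-X')^2/2$, so that $v/\sigma_i^2$ is a $\chi^2_1$ variable. Put $\hat c_i=v/\epsilon^2+1$. This is unbiased, and $\hat c_i/c_i$ lies between $1$ and $v/\sigma_i^2$, so (3) holds.

For a reading we use the two-stage method of Stein (1945). Form a fresh $v$, and average $\lceil9v/\epsilon^2\rceil$ further pulls. The absolute error is at most $\epsilon/3$ times the absolute value of a standard Cauchy variable. It exceeds $\epsilon$ with probability at most $\frac2\pi\arctan\frac13<\frac14$. The number of pulls is at most $3+9v/\epsilon^2$, which has $L^2$ norm $O(c_i)$.

*Rewards in $[0,1]$.* Let $v$ be the average of $(X-X')^2/2$ over $\lceil16/\epsilon\rceil$ independent pairs, and put $\hat c_i=(v+\epsilon)/\epsilon^2$. Each summand lies in $[0,1/2]$ and has mean $\sigma_i^2$. With $\gamma=1+\sigma_i^2/\epsilon$, it follows that

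$$\mathbb E\hat c_i=c_i,\qquad\operatorname{Var}(\hat c_i/c_i)\le\frac1{32\gamma},\qquad\mathbb P(\hat c_i<c_i/2)\le\frac1{8\gamma}.$$

Since always $c_i/\hat c_i\le\gamma$, we get $\mathbb E\ln_+^3(c_i/\hat c_i)\le\ln^32+(\ln^3\gamma)/(8\gamma)=O(1)$. So (3) holds.

For a reading, form a fresh $\hat c_i$ and average $\lceil16\hat c_i\rceil$ further pulls. Given $\hat c_i\ge c_i/2$, Chebyshev's inequality bounds the probability of an error above $\epsilon$ by $1/8$. The total failure probability is at most $1/4$, and the number of pulls has $L^2$ norm $O(c_i)$. ∎

## C Proofs for Section 6

**Proof of Lemma 6.1.** Let $\mathbb P_0$ refer to the instance $\mu=0$, with all readings equal to $0$ in (R) and with Gaussian rewards in (G). Fix an arm $i$. One of the events $\{i\in R\}$ and $\{i\notin R\}$ has probability at least $1/2$. Call it $\mathcal E$.

In (R), change $\mu_i$ to $\pm(n\epsilon+1)$, with the sign that makes $\mathcal E$ an error. Let arm $i$ return $\mu_i$ with probability $3/4$ and $0$ otherwise. For every integer $L\ge0$, validity gives $\delta\ge4^{-L}\,\mathbb P_0(\mathcal E,\,N_i\le L)$. With $L=\lfloor\log_4\frac1{4\delta}\rfloor$ we obtain $\mathbb P_0(N_i>L)\ge1/4$. Thus $\mathbb E_0N_i\ge\frac14\log_4\frac1{4\delta}$.

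In (G), change $\mu_i$ to $\pm\Delta$, where $\Delta=2\kappa\epsilon$. In any feasible set, the membership of $i$ can be reversed by changing at most $\kappa$ arms. So one of the two signs makes $\mathcal E$ an error. For two instances that differ only in arm $i$, Lemma 1 of Kaufmann et al. (2016) states that

$$\mathbb E_0[N_i]\,\mathrm{KL}(\nu_i\|\nu_i')\ge\mathrm{kl}\big(\mathbb P_0(\mathcal E),\mathbb P'(\mathcal E)\big),$$

where $\mathrm{kl}$ is the binary relative entropy. The right side is at least $\frac12\ln\frac1{4\delta}$, and the divergence on the left is $\Delta^2/(2\sigma_i^2)$. Thus $\mathbb E_0N_i\ge\frac{c_i}{4\kappa^2}\ln\frac1{4\delta}$.

In each model the bounds for all arms hold on the same instance, so they can be added. ∎

**Proof of Lemma 6.3.** Almost everywhere, the partial derivative $g=\partial_ih_\zeta$ is

$$g(\theta)=(1-\zeta)\mathbf 1\{i\in Z(\theta)\}+\zeta\,\mathbf 1\{\theta_i>0\}.$$

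It differs from $\mathbf 1\{i\in Z(\theta)\}$ by at most $\zeta$. So it suffices to prove

$$\mathbb E[g(\theta)F(\omega^i)]=q_i\,\mathbb EF(\omega). \tag{7}$$

Fix the coordinates of $\theta$ other than $i$, and let $\psi(t)$ be the value of $h_\zeta$ at $\theta_i=t$. The function $\psi$ is Lipschitz and tends to $\infty$ as $t\to\infty$. Weight the law of $\theta$ by $g$, and omit the factor in (4) that does not depend on $\theta_i$. The density of $\theta_i-E_{i,1}$ at $r$ is then

$$\int_r^\infty\psi'(t)\,e^{q_it-\psi(t)}\;q_ie^{-q_i(t-r)}\,dt=q_ie^{q_ir}\int_r^\infty\psi'(t)e^{-\psi(t)}\,dt=q_i\,e^{q_ir-\psi(r)} .$$

Hence the weighted law of the lowered vector is $q_i\pi$. The remaining exponential variables are independent of $(\theta,E_{i,1})$, and shifting the index preserves their joint law. This proves (7). ∎

**Proof of Lemma 6.4.** Write $\mathbb P_\omega$ for probabilities on the instance $\omega$. Put $\rho_i=4^{-n_i}$ and

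$$F_i(\omega)=\mathbb P_\omega(N_i\le n_i,\ i\notin R).$$

Fix $\omega$, and generate all readings in advance according to (5). Each reading of arm $i$ is a *miss* with probability $1/4$, in which case it is drawn from $\nu_i^{\omega^i}$. Let $Y_i$ indicate that the first $n_i$ readings of arm $i$ are misses. The $Y_i$ are independent Bernoulli variables with means $\rho_i$.

The event $\{N_i\le n_i,\ i\notin R\}$ is determined by the first $n_i$ readings of arm $i$, the readings of the other arms, and the algorithm's own randomness. Given $Y_i=1$, these have exactly the law they have on the instance $\omega^i$. Therefore

$$\mathbb P_\omega(Y_i=1,\ N_i\le n_i,\ i\notin R)=\rho_iF_i(\omega^i). \tag{8}$$

Let $Y=\sum_{i\in A\cap Z(\theta)}Y_i$ and $M_\omega=\mathbb E_\omega Y$. Then $\operatorname{Var}_\omega Y\le M_\omega$. Suppose that $\omega$ is separated. The event $\mathcal E=\{R\ne Z(\theta)\}$ has probability at most $\delta$, and it contains the event in (8) whenever $i\in Z(\theta)$. By the Cauchy–Schwarz inequality,

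$$\sum_{i\in A\cap Z(\theta)}\rho_iF_i(\omega^i)\le\mathbb E_\omega[Y\mathbf 1_{\mathcal E}]=M_\omega\mathbb P_\omega(\mathcal E)+\mathbb E_\omega[(Y-M_\omega)\mathbf 1_{\mathcal E}]\le\delta M_\omega+\sqrt{\delta M_\omega}.$$

If $\omega$ is not separated, the left side is at most $n$.

Now average over $\omega$. By Lemma 6.3, $\mathbb EM_\omega\le M+n\zeta$, and the left side has mean at least $\sum_{i\in A}a_i\mathbb EF_i-n\zeta$. Jensen's inequality gives

$$\sum_{i\in A}a_i\,\mathbb EF_i\le\delta M+\sqrt{\delta M}+o(1). \tag{9}$$

On the other hand,

$$\mathbb P(i\in R)\le\mathbb P(i\in Z(\theta))+\mathbb P(R\ne Z(\theta))\le\tfrac14+\delta+2\zeta .$$

So $\mathbb EF_i\ge\frac34-\delta-2\zeta-\mathbb P(N_i>n_i)$. Substituting this in (9) proves the lemma. ∎

**Proof of Lemma 6.5.** Let $Z'\in\mathcal Z$ fit $s$, and suppose that $Z\in\mathcal Z$ violates $s$ at arm $i$. Take $Z''$ from the definition of $\kappa$. It agrees with $Z'$ wherever it differs from $Z$, so it repairs the violation at $i$ and creates no new one. For $\mu=\Delta s$ this gives $\mu(Z'')-\mu(Z)\ge\Delta>\epsilon|Z\triangle Z''|$. Hence $Z$ is not $\epsilon$-optimal, which proves the second statement.

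Let $|s|$ be the number of nonzero entries of a realizable pattern $s$. Repeating the repair shows that every $Z\in\mathcal Z$ is within Hamming distance $\kappa|s|$ of a feasible set that fits $s$. Let $\mathrm{Fr}(s)$ be the set of *frozen* arms, on which all feasible sets fitting $s$ agree. Apply the repair to both $Z$ and $\emptyset$. A frozen arm of $Z$ must be changed in one of the two repairs, so $|Z\cap\mathrm{Fr}(s)|\le2\kappa|s|$. Since $x\in P$,

$$x(\mathrm{Fr}(s))\le2\kappa|s|. \tag{10}$$

Now order the arms by decreasing $w_i$. Let $s_{<i}$ keep the entries before $i$ and set the others to zero. If $s$ is not realizable, there is an arm $i$ such that $s_{<i}$ is realizable, $i\in\mathrm{Fr}(s_{<i})$ and $s_i\ne0$. As $s_i$ is independent of $s_{<i}$, the probability of this is at most

$$\mathbb E\sum_iy_i\,\mathbf 1\{s_{<i}\text{ is realizable and }i\in\mathrm{Fr}(s_{<i})\}. \tag{11}$$

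Split the sum over the classes $A_k=\{i:16^{-k-1}<w_i\le16^{-k}\}$, $k\ge0$. Let $s^{(k)}$ be the longest realizable prefix of $s$ within $A_0\cup\dots\cup A_k$. Frozen sets grow as a pattern is extended, so every $i\in A_k$ counted in (11) lies in $\mathrm{Fr}(s^{(k)})$.

On $A_k$ we have $y_i\le\beta8^{-k}x_i$. On $A_0\cup\dots\cup A_k$ we have $y_i\le\beta2^{k+1}p_i$, and so $\mathbb E|s^{(k)}|\le\beta2^{k+1}$. By (10), the expression (11) is at most

$$\sum_{k\ge0}\beta8^{-k}\cdot2\kappa\cdot\beta2^{k+1}=\frac{16}3\kappa\beta^2=\frac1{12}.\qquad ∎$$

**Proof of Lemma 6.6.** We may assume that the expected number of pulls is finite. Let $\tau_i=N_i\Delta^2/\sigma_i^2$, and let $X_i$ be $\Delta/\sigma_i^2$ times the sum of the observed rewards of arm $i$.

The likelihood of the history factorizes over the arms. So given the history at stopping, the $s_i$ are independent. The likelihood ratio of $s_i=\pm1$ against $s_i=0$ is $e^{\pm X_i-\tau_i/2}$, and the normalizing constant of the posterior is at most $e^{|X_i|}$. Each sign therefore has posterior probability at least

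$$\alpha_i=\frac{y_i}2e^{-D_i},\qquad D_i=2|X_i|+\frac{\tau_i}2 .$$

Whether or not $R$ contains $i$, one of the two signs conflicts with that choice. The posterior probability that $R$ fits $s$ is thus at most $\prod_i(1-\alpha_i)\le\exp(-\sum_i\alpha_i)$. It follows that $\mathbb P(\sum_i\alpha_i\le1)\ge0.8-e^{-1}>0.4$.

By Jensen's inequality,

$$\ln\sum_i\alpha_i\ \ge\ \sum_ip_i\ln\frac{\alpha_i}{p_i}\ =\ \frac H4-\ln(16\sqrt\kappa)-\sum_ip_iD_i .$$

Since $D_i\ge0$, we conclude that

$$\sum_ip_i\,\mathbb ED_i\ \ge\ 0.1\,H-0.4\ln(16\sqrt\kappa). \tag{12}$$

Given $s$, the variable $X_i-s_i\tau_i$ is a stopped martingale with predictable quadratic variation $\tau_i$. Hence

$$\mathbb E|X_i|\le\mathbb E\tau_i+\sqrt{\mathbb E\tau_i}\le\tfrac32\mathbb E\tau_i+\tfrac12,\qquad\text{so}\qquad \mathbb ED_i\le\tfrac72\mathbb E\tau_i+1 .$$

Finally, $p_i\tau_i=4\kappa^2N_i/C$. The left side of (12) is therefore at most $1+14\kappa^2\,\mathbb E\sum_iN_i/C$, and rearranging proves the lemma. ∎
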